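# A polynomial observation horizon for the stability of invertible switching linear systems with hidden Markov constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case stability of a switching linear system constrained by an unknown labeled graph, when each experiment reveals only an initial state and a noisy final state. The existing bound from such snapshots is guaranteed to be tight only as the length of the experiments tends to infinity.

We first assume that the modes are invertible and that the switching follows a Markov chain on at most $V$ nodes. We show that the distributions of the matrix products up to an explicit length determine them at all lengths, and hence determine the constrained joint spectral radius exactly. For fixed dimension and number of modes, this length is polynomial in $V$, uniformly over real matrices. It is linear in $V$ for rational matrices, and $2V-1$ suffices for sampled-data systems outside a discrete set of sampling periods. In dimension at least two, and with known bounds on the parameters, we deduce a chance-constrained bound that converges at a polynomial rate under bounded noise of unknown distribution.

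We then show that both assumptions are needed. If either is dropped, a finite horizon still exists, but in general no computable function of $V$ bounds it.

## 1 Introduction

A *constrained switching linear system* (CSLS) applies one matrix from a finite set at each step, in an order restricted by a labeled graph. A typical example is a control loop over a network that allows only certain patterns of packet losses. Stability is characterized by the *constrained joint spectral radius* (CJSR) [5, 6].

When no model is available, stability must be inferred from experiments. For arbitrary switching, probabilistic bounds have been obtained by scenario optimization [2, 3] and, recently, through identification under unbounded noise [4]. Banse, Wang and Jungers [1] treat constrained switching. In their harder setting, one sees only a *snapshot*, that is, an initial state and a noisy state $l$ steps later. Nodes, labels and intermediate states are hidden. They bound the CJSR by allowing arbitrary switching among the admissible products of length $l$, and prove that this relaxation becomes exact as $l\to\infty$.

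This raises the question of whether arbitrarily long experiments are needed when the graph has at most $V$ nodes. If the labels were visible and generated by a Markov chain, lengths up to $2V-1$ would suffice [7]. A snapshot, however, depends only on the *product* of the matrices. Different words can have the same product, and these coincidences can conceal a difference between two graphs.

**Contributions.** We call $H$ a *horizon* if the distributions of the products of lengths $1,\dots,H$ determine the CJSR. For fixed dimension $n$ and number of modes $m$, we obtain the following classification.

| | Invertible modes | Arbitrary modes |
|---|---|---|
| Markov switching | polynomial in $V$ | finite, no computable bound |
| Arbitrary positive word frequencies | finite, no computable bound | finite, no computable bound |

Our main result is the upper left entry (Theorem 1). For $n\ge2$ and known parameter bounds, it yields a polynomial convergence rate from noisy snapshots of bounded length (Theorem 2). The other entries are Proposition 4 and Theorem 3, with the negative statements proved for specific values of $n$ and $m$. Thus the switching frequencies, on which the CJSR does not depend, can shorten the horizon by an uncomputable amount. These results concern the information in the data. We do not claim an efficient algorithm.

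The closest earlier result is the theorem of Harju and Karhumäki on multitape automata [8], revisited in [9]. Their argument gives the horizon $2V-1$ when the products lie in an ordered group, because its group algebra embeds in a division ring. A commutative case appears in [10]. Matrix groups can have torsion of arbitrarily large order, and then no such embedding exists. We use instead the von Neumann rank, a theorem of Farkas and Linnell [11], and a specialization argument that makes the bound uniform over real matrices.

**Outline.** Section 2 collects the tools. Section 3 proves the main theorem, and Section 4 derives the finite-sample bound. Section 5 removes the two assumptions. Section 6 applies the results to networked control, including the example of [1].

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. For a word $\sigma=\sigma_1\cdots\sigma_l$, we put $|\sigma|=l$ and $A_\sigma=A_{\sigma_l}\cdots A_{\sigma_1}$, and likewise for other families of matrices or maps. The algebraic numbers are $\overline{\mathbb Q}\subset\mathbb C$, and the $p$-adic integers and numbers are $\mathbb Z_p$ and $\mathbb Q_p$.

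## 2 Preliminaries

**Definition 1 (CSLS).** A *labeled graph* $\mathcal G$ is a finite directed graph with edge labels in $[m]$. Every node has an outgoing edge, and parallel edges have different labels. The label words of its paths of length $l$ form the set $\mathcal L_{\mathcal G,l}$. A CSLS consists of $\mathcal G$ and a tuple $\mathcal A=(A_1,\dots,A_m)$ of real $n\times n$ matrices, called *modes*. Its *lifted sets* and its CJSR are
$$\mathcal A^{(l)}_{\mathcal G}=\{A_\sigma:\sigma\in\mathcal L_{\mathcal G,l}\},\qquad \rho(\mathcal G,\mathcal A)=\lim_{l\to\infty}\ \max_{B\in\mathcal A^{(l)}_{\mathcal G}}\|B\|^{1/l}.$$

The system is asymptotically stable if and only if $\rho<1$ [5].

**Proposition 1 ([15, 16]).** *For a fixed graph with at most $V$ nodes, the CJSR is Hölder continuous with exponent $1/(nV)$ on bounded sets of tuples.*

*Proof.* Following [15], associate the matrix $E_{ts}\otimes A_i$ with each edge from $s$ to $t$ labeled $i$, where $E_{ts}$ is a matrix unit. A product of these matrices vanishes unless it follows a path, so their joint spectral radius is the CJSR. By [16, Theorem 2.3], the joint spectral radius of bounded families of $k\times k$ matrices is uniformly $1/k$-Hölder in the Hausdorff distance. ∎

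**Definition 2 (Markov CSLS).** A *Markov CSLS* is a CSLS with a positive initial distribution on the nodes and, at each node, a positive distribution on the outgoing edges. We write $\mu_l$ for the law of $A_\sigma$, where $\sigma$ labels the resulting random path of length $l$.

The support of $\mu_l$ is $\mathcal A^{(l)}_{\mathcal G}$. We assume neither stationarity nor connectivity.

For a group $\Gamma$, the *group algebra* $\mathbb C\Gamma$ consists of the finite formal sums $\sum c_g[g]$, with $[g][h]=[gh]$. An $r\times s$ matrix $X$ over $\mathbb C\Gamma$ defines an operator $\ell^2(\Gamma)^s\to\ell^2(\Gamma)^r$. Its *von Neumann rank* $\operatorname{rk}X$ is the von Neumann dimension of the closure of its range. This real number has the following standard properties [12, Chapter 1].

- **(R1)** We have $\operatorname{rk}X\le\min(r,s)$ and $\operatorname{rk}(XY)\le\min(\operatorname{rk}X,\operatorname{rk}Y)$. The rank of a triangular matrix is at least the sum of the ranks of its diagonal entries.
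- **(R2)** If $X\ne0$, then $\operatorname{rk}X>0$.
- **(R3)** The rank is unchanged when $\Gamma$ is enlarged.
- **(R4)** If $\Gamma'\le\Gamma$ has finite index $k$, a choice of coset representatives turns $X$ into a $kr\times ks$ matrix over $\mathbb C\Gamma'$. This matrix has the same nonzero coefficients as $X$, and its rank is $k\operatorname{rk}X$.

**Proposition 2 (Farkas and Linnell, [11, Theorem 1.1 and its proof]).** *Let $p$ be a prime and $j\ge1$, with $j\ge2$ if $p=2$. The group $\{g\in GL_n(\mathbb Z_p):g\equiv I \bmod p^j\}$ is torsion-free. If it is a normal subgroup of finite index of a torsion-free group $\Gamma$, then every square matrix over $\overline{\mathbb Q}\Gamma$ has integer rank.*

## 3 Recovering the CJSR from finitely many lengths

### 3.1 Problem formulation

A *snapshot of length $l$* is a pair $(x,y)$ with
$$y=A_\sigma x+w. \tag{1}$$
Here $A_\sigma$ has law $\mu_l$, the noise satisfies $\|w\|\le W$, and $x$ is uniform on the unit sphere and independent of $(\sigma,w)$. The law of $w$ is unknown and may depend on $\sigma$.

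Lemma 4 below shows that the law of $(x,y)$ determines $\mu_l$ when $n\ge2$. Conversely, if the noise has a fixed law and is independent of $\sigma$, snapshots depend on the system only through $\mu_l$. We are therefore led to the following problem.

**Problem 1.** Find $H$ such that, for Markov CSLS with at most $V$ nodes, the laws $\mu_1,\dots,\mu_H$ determine the CJSR.

### 3.2 Reducing the problem to a rank bound

A *weight function of dimension $d$* is a function on words of the form $f(\sigma)=u^TM_\sigma v$, with $u,v\in\mathbb C^d$ and $M_1,\dots,M_m\in\mathbb C^{d\times d}$. Fix such a function and define the formal sums
$$a_l(\mathcal A)=\sum_{|\sigma|=l}f(\sigma)[A_\sigma]=u^T\mathbf M^lv,\qquad \mathbf M=\sum_{i=1}^mM_i[A_i]. \tag{2}$$
A *coincidence of length $l$* for $\mathcal A$ is an equality $A_\sigma=A_{\sigma'}$ with $|\sigma|=|\sigma'|=l$.

**Lemma 1.** *Suppose that every coincidence of length $l$ for $\mathcal A$ also holds for $\mathcal B$. Then $a_l(\mathcal A)=0$ implies $a_l(\mathcal B)=0$.*

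*Proof.* The map $A_\sigma\mapsto B_\sigma$ is well defined on products of length $l$. Its linear extension sends $a_l(\mathcal A)$ to $a_l(\mathcal B)$. ∎

**Lemma 2.** *Let the $A_i$ belong to a group $\Gamma$. Suppose that some rank function on matrices over $\overline{\mathbb Q}\Gamma$ satisfies (R1) and gives rank at least $1/q$ to every nonzero element. If $a_l(\mathcal A)=0$ for $0\le l<qd$, then $a_l(\mathcal A)=0$ for all $l$.*

*Proof.* Let $a_k$ be the first nonzero term. Consider the conditions that $a_0,\dots,a_{k-1}$ vanish and that a specified coefficient of $a_k$ does not. They are polynomial equations and one inequation, with integer coefficients, in the entries of $u,v,M_i$. By the Nullstellensatz they have an algebraic solution, so we may assume that these entries are algebraic.

The matrix
$$(a_{k+i-j})_{0\le i,j\le k}=\big((u^T\mathbf M^i)(\mathbf M^{k-j}v)\big)_{0\le i,j\le k}$$
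is triangular with diagonal entries $a_k$. It is also the product of a $(k+1)\times d$ matrix and a $d\times(k+1)$ matrix. By (R1), $(k+1)/q\le d$, so $k<qd$. ∎

The next proposition supplies the rank bound. Put
$$\kappa=2n(n+1),\qquad c_n=\kappa^{2n\kappa^2}.$$

**Proposition 3.** *Let $K$ be a number field of degree at most $D$, and let $\Gamma\le GL_n(K)$ be finitely generated. Every nonzero element of $\overline{\mathbb Q}\Gamma$ has von Neumann rank at least $1/(c_nD^{2n})$.*

The proof is in Appendix A. The bound does not depend on the size of the numerators and denominators of the matrices, and this allows us to pass to real entries.

A *$\mathbb Q$-variety* is the zero set in $\mathbb C^{mn^2}$ of polynomials with rational coefficients. It is *irreducible* if it is not the union of two smaller $\mathbb Q$-varieties. Its *degree* is the sum of the degrees of its components over $\mathbb C$. We use Bézout's inequality $\deg(Y\cap Y')\le\deg Y\deg Y'$ [14].

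**Lemma 3.** *Let $\mathcal A$ be a tuple of invertible matrices in an irreducible $\mathbb Q$-variety $Y$ of degree at most $D$, and put $L=c_nD^{2n}d$. Suppose that every coincidence for $\mathcal A$ of length less than $L$ holds throughout $Y$. If $a_l(\mathcal A)=0$ for $l<L$, then $a_l(\mathcal A)=0$ for all $l$.*

*Proof.* Fix $l$. Let $Z\subset Y$ consist of the tuples that contain a singular matrix or satisfy a coincidence of length $l$ that does not hold throughout $Y$. This is a finite union of proper $\mathbb Q$-subvarieties, so $\dim Z<e:=\dim Y$.

By Noether normalization, some linear map with rational coefficients sends $Y$ onto $\mathbb C^e$ with finite fibers. The image of $Z$ lies in a proper algebraic subset, so it misses some rational point. The fiber over that point is defined over $\mathbb Q$ and has at most $D$ elements, by Bézout's inequality. Hence there is a tuple $\mathcal B\in Y\setminus Z$ whose entries lie in a number field of degree at most $D$.

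By Lemma 1, $a_k(\mathcal B)=0$ for $k<L$. Lemma 2 and Proposition 3 then give $a_l(\mathcal B)=0$. Since $\mathcal B\notin Z$, each of its coincidences of length $l$ holds throughout $Y$, and thus for $\mathcal A$. A second use of Lemma 1 gives $a_l(\mathcal A)=0$. ∎

### 3.3 Results

Let $\deg\mathcal A$ be the degree of the smallest $\mathbb Q$-variety containing $\mathcal A$. It equals $1$ for rational matrices, and is at most $D$ for matrices over a number field of degree $D$.

**Theorem 1.** *Consider two Markov CSLS in dimension $n$, each with at most $V$ nodes, with laws $\mu_l$ and $\mu_l'$. Suppose that the modes $A_1,\dots,A_m$ of the first are invertible. Let $H$ be any one of the following:*

1. *$H=2c_n(\deg\mathcal A)^{2n}\,V$;*
2. *$H=(2c_nV)^{(2n+1)^{mn^2}}$;*
3. *$H=2V-1$, provided that $\mathcal A=\mathcal A(\tau)$ belongs to a real-analytic family on an open interval containing $0$, with $A_i(0)=I$ for all $i$, and that $\tau$ avoids a closed discrete subset of the interval depending only on the family and on $V$.*

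*If $\mu_l=\mu'_l$ for $1\le l\le H$, then $\mu_l=\mu_l'$ for all $l$. In particular, the two systems have the same CJSR.*

*Proof.* Since $\mu_1=\mu_1'$, every matrix used by the second system is a mode of the first. We relabel its edges accordingly, merging any parallel edges that receive the same label.

In each system, the probability of a word is a weight function of dimension $V$. Indeed, take for $v$ the initial distribution, for $u$ the vector of ones, and for $(M_i)_{ts}$ the probability of moving from $s$ to $t$ with label $i$. The difference of the two word probabilities is thus a weight function of dimension $d=2V$. For this function, $a_0=0$ and $a_l(\mathcal A)=\mu_l-\mu'_l$.

(i) For the first value of $H$, let $Y$ be the smallest $\mathbb Q$-variety containing $\mathcal A$. It is irreducible, and every coincidence for $\mathcal A$ holds throughout it. Lemma 3 applies.

(ii) For the second value, we construct irreducible $\mathbb Q$-varieties $Y_j\ni\mathcal A$ with $\deg Y_j\le D_j$. Start with $Y_0=\mathbb C^{mn^2}$ and $D_0=1$. At stage $j$, put $L_j=c_nD_j^{2n}d$. Stop if every coincidence for $\mathcal A$ of length less than $L_j$ holds throughout $Y_j$.

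Otherwise, some entry of some difference $B_\sigma-B_{\sigma'}$ is an integer polynomial $P$ in $\mathcal B$, of degree less than $L_j$, that vanishes at $\mathcal A$ but not throughout $Y_j$. Let $Y_{j+1}$ be an irreducible component over $\mathbb Q$ of $Y_j\cap\{P=0\}$ that contains $\mathcal A$. Its dimension is smaller than that of $Y_j$, and its degree is at most $D_{j+1}:=D_jL_j$. Consequently $L_{j+1}=L_j^{2n+1}$.

The construction stops at some $j\le mn^2$. Then $L_j=(c_nd)^{(2n+1)^j}\le H$, and Lemma 3 applies to $Y_j$.

(iii) For the third value, let $\widehat{\mathcal A}$ be the tuple of Taylor series at $0$. Its members belong to the group
$$\Gamma=I+\tau\,\mathbb R[[\tau]]^{n\times n}.$$
Call $g\neq I$ positive if the first nonzero coefficient of $g-I$ is lexicographically positive. Exactly one of $g$ and $g^{-1}$ is positive, and products and conjugates of positive elements are positive. Thus $\Gamma$ is an ordered group. By the Malcev–Neumann theorem [17], $\overline{\mathbb Q}\Gamma$ embeds in a division ring. Lemma 2 therefore holds for $\widehat{\mathcal A}$ with $q=1$, as in [8].

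Exclude the zeros of those functions $A_\sigma(\tau)-A_{\sigma'}(\tau)$, with $|\sigma|=|\sigma'|<d$, that are not identically zero. These zeros form a closed discrete set. For any other $\tau$, Lemma 1 gives $a_l(\widehat{\mathcal A})=0$ for $l<d$, and Lemma 2 extends this to all $l$. By analyticity, every coincidence for $\widehat{\mathcal A}$ holds for $\mathcal A(\tau)$. Lemma 1 gives $a_l(\mathcal A(\tau))=0$ for all $l$.

In each case the laws agree at all lengths. So do their supports, and hence the CJSRs. ∎

**Remark 1 (Uniform sampling).** The sampling rules of [1] are also covered. Suppose that the two systems draw words with probabilities $f(\sigma)/Z_l$ and $f'(\sigma)/Z_l'$, where $f,f'$ are nonnegative weight functions of dimension $r$ supported exactly on the admissible words. The function $Z'_{|\sigma|}f(\sigma)$ is represented by $u\otimes u'$, $M_i\otimes\sum_jM'_j$ and $v\otimes v'$. The proof therefore applies to $Z_l'f-Z_lf'$, with $2V$ replaced by $2r^2$. For uniformly sampled paths, $r=V$. For uniformly sampled words, one can take for $r$ the size of a deterministic automaton for the language, which is at most $2^V$.

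**Remark 2 (Linear growth is necessary).** Let $T\ge3$ be odd, and let a bit $b$ select the scalar mode $2^b$. Generate independent blocks of $T$ bits, each uniform among those of even parity, and start at a uniform phase. This Markov CSLS has $2T-1$ nodes and CJSR $2^{(T-1)/T}$. At lengths below $T$, its laws equal those of independent fair bits, for which the CJSR is $2$.

**Remark 3 (The effect of torsion).** For general weight functions, the exponent in step (ii) must grow with $n$. Let $p$ be an odd prime, $g$ the planar rotation by $2\pi/p$, $h=\operatorname{diag}(2,1)$ and $\omega=e^{2\pi\mathrm i/p}$. The elements $e_a=p^{-1}\sum_{j=0}^{p-1}\omega^{-aj}[g^j]$ are orthogonal idempotents, and
$$X:=p^{-1}\sum_{j=0}^{p-1}\omega^{-j}[g^jhg^{p-j}]=\sum_{a\bmod p}e_{a+1}[h]e_a.$$
Thus $e_{-1}X^se_0=0$ unless $s\equiv-1\bmod p$. In that case it equals $e_s[h]\cdots[h]e_0$, which is nonzero because only its rotation-free term sends $(1,0)$ to $(2^s,0)$.

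Place $k$ copies in diagonal blocks, with distinct primes in $[P,2P]$, and multiply the corresponding elements. Padding words with an identity mode gives a weight function of dimension $O(kP^2)$ whose first nonzero $a_l$ has $l\ge P^k-1$. For $n=2k$, the exponent is therefore at least $n/4$. We do not know whether such growth is needed to determine the CJSR alone.

## 4 Learning the CJSR from noisy snapshots

We first remove the noise by a cross-moment identity, similar to those used for mixtures of regressions [25]. For a unit vector $\xi$ and a vector $z=e+\mathrm ie'$ with $e,e'$ orthonormal, put
$$\phi_{l,k}(\xi,z)=\int(\xi^TBz)^k\,d\mu_l(B).$$

**Lemma 4.** *Let $n\ge2$, let $(x,y)$ be as in (1), and put $\zeta=z^Tx$. Then*
$$\mathbb E\big[\zeta^k(\xi^Ty)^k\big]=2^{-k}\,\mathbb E|\zeta|^{2k}\;\phi_{l,k}(\xi,z). \tag{3}$$
*Among systems with at most $m$ modes, the functions $\phi_{l,k}$ with $k<2m^l$ determine $\mu_l$.*

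*Proof.* Write $x=x_\perp+(\bar\zeta z+\zeta\bar z)/2$, with $x_\perp$ orthogonal to $e$ and $e'$. Conditionally on $x_\perp,|\zeta|,\sigma,w$, the argument of $\zeta$ is uniform, and $(\xi^Ty)^k$ is a polynomial of degree at most $k$ in $\zeta,\bar\zeta$. After multiplication by $\zeta^k$, only its term in $\bar\zeta^k$ contributes to the mean. The coefficient of that term is $(\xi^TA_\sigma z/2)^k$, which proves (3).

The supports of two candidate laws contain at most $2m^l$ matrices in total. Choose $\xi,e$ so that the numbers $\xi^TBe$ are distinct on these matrices. The numbers $\xi^TBz$ are then distinct as well, and the invertibility of their Vandermonde matrix gives the second claim. ∎

Let $\Theta$ be the class of Markov CSLS with at most $V$ nodes and $m$ invertible modes, such that $\|A_i\|,\|A_i^{-1}\|\le R$ and all initial and edge probabilities are at least $p_{\min}>0$.

**Theorem 2.** *Let $n\ge2$, let $m,V,R,p_{\min},W$ be known, and let $H$ be the second horizon of Theorem 1. Suppose that $N$ independent snapshots of each length $l\le H$ are drawn from a system in $\Theta$. For every $\beta\in(0,1)$, there is a function $\overline\rho$ of the data such that, with probability at least $1-\beta$,*
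$$\rho(\mathcal G,\mathcal A)\le\overline\rho\le\rho(\mathcal G,\mathcal A)+C\left(\frac{\log(2/\beta)}N\right)^{\alpha}.$$
*The constants $C,\alpha>0$ depend only on $n,m,V,R,p_{\min},W$.*

*Proof.* For $\theta,\theta'\in\Theta$, let $\Delta(\theta,\theta')$ be the maximum of $|\phi_{l,k}-\phi'_{l,k}|$ over $l\le H$, $k<2m^H$, $\xi$ and $z$.

(i) We show that $|\rho(\theta)-\rho(\theta')|\le C_1\Delta(\theta,\theta')^{2\alpha}$. There are finitely many pairs of graphs, so fix one pair. Its parameters range over a compact semialgebraic set, on which $\Delta$ is continuous and semialgebraic. Let $Z$ be the zero set of $\Delta$. If $Z$ is empty, then $\Delta$ is bounded away from zero and the claim follows from $\rho\le R$.

Otherwise, Łojasiewicz's inequality [18, Corollary 2.6.7] gives $\operatorname{dist}((\theta,\theta'),Z)\le C_2\Delta(\theta,\theta')^\gamma$ for some $\gamma>0$. On $Z$ the two CJSRs agree, by Lemma 4 and Theorem 1. Proposition 1 gives the claim with $2\alpha=\gamma/(nV)$.

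(ii) Estimate $\phi_{l,k}$ by replacing the left side of (3) with its empirical mean. This mean is a polynomial in $\xi,e,e'$. Its finitely many coefficients are averages of independent variables with known bounds. By Hoeffding's inequality, with probability at least $1-\beta$, all the estimates are uniformly accurate to within $\eta=C_3\sqrt{\log(2/\beta)/N}$, where $C_3$ is known.

(iii) Let $\overline\rho$ be the largest CJSR of a system in $\Theta$ whose moments are within $\eta$ of the estimates, or $R$ if there is none. On the event in (ii), the true system $\theta$ is such a system, so $\rho(\theta)\le\overline\rho$. Any other such system $\theta'$ satisfies $\Delta(\theta,\theta')\le2\eta$, and (i) completes the proof. ∎

In the bound of [1], a term proportional to $W$ and the lifting gap both persist as $N\to\infty$. Here the error tends to zero while the noise level and the lengths stay fixed. The exponent $\alpha$ is not explicit.

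## 5 The horizon without invertibility or Markov switching

A finite horizon exists for all CSLS, and the lifted sets alone suffice. The argument is the one behind Ehrenfeucht's compactness property [19].

**Proposition 4.** *For all $n,m,V$, there is an integer $H$ with the following property. If two CSLS in dimension $n$, with at most $m$ modes and $V$ nodes, have the same lifted sets for $l\le H$, then they have the same lifted sets for all $l$, and the same CJSR.*

*Proof.* Fix the two graphs. Equality of the lifted sets at length $l$ is expressed by the polynomial equations
$$\prod_{\sigma'\in\mathcal L_{\mathcal G',l}}\|A_\sigma-A'_{\sigma'}\|_F^2=0\qquad(\sigma\in\mathcal L_{\mathcal G,l}),$$
where $\|\cdot\|_F$ is the Frobenius norm, together with the same equations with the systems exchanged. By Hilbert's basis theorem, finitely many of these equations generate the ideal of all of them. Take the largest length needed over the finitely many pairs of graphs. ∎

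This horizon cannot be made effective.

**Theorem 3.** *Let $F:\mathbb N\to\mathbb N$ be computable. In each case below, there exist $V$ and two CSLS with the same rational modes and with strongly connected graphs of at most $V$ nodes, such that one has CJSR below $1$ and the other has CJSR above $1$.*

- **(a)** *We have $n=7$ and $m=10$, all modes are invertible, and the lifted sets agree for $l\le F(V)$. The unstable system switches arbitrarily.*
- **(b)** *We have $n=331$ and $m=28$, both systems are Markov CSLS, and $\mu_l=\mu_l'$ for $l\le F(V)$. Some modes are singular.*

In case (a), one may draw a product uniformly from the lifted set, and then draw uniformly an admissible word with that product. Every admissible word has positive probability, yet the two systems give identical snapshot laws up to length $F(V)$.

The proof turns a polynomial test into a growth rate. It uses a rank-one reset, as in [20].

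**Lemma 5.** *Let $T_1,\dots,T_k$ be affine maps of $\mathbb Z^s$ with integer coefficients, and let $\mathcal X\subset\mathbb Z^s$ be finite. Let $Q\ge0$ be an integer polynomial of degree at most $\delta$. In dimension $1+\binom{s+\delta}{\delta}$, there are rational matrices $A_i$ of norm $1$, rational vectors $\mathbf b(x),\mathbf c$, and an integer $\Lambda\ge2$ such that*
$$\mathbf c^TA_\sigma\mathbf b(x)=1+\Lambda^{-|\sigma|-1}\big(1-Q(T_\sigma x)\big) \tag{4}$$
*for all words $\sigma$ and all $x\in\mathcal X$. This* gain *lies in $(1,3/2]$ if $Q(T_\sigma x)=0$, and in $(0,1]$ otherwise. Commuting maps give commuting matrices, and injective maps give invertible matrices.*

*Proof.* Let $\psi(x)$ list the monomials of degree at most $\delta$. Write $\psi(T_ix)=C_i\psi(x)$, $Q=\mathbf q^T\psi$ and $1=\mathbf e^T\psi$. Choose an integer $\Lambda\ge2$ that bounds every $\|C_i\|$ and every $\|\mathbf q\|\|\psi(x)\|$ with $x\in\mathcal X$. Put
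$$A_i=\operatorname{diag}(1,C_i/\Lambda),\qquad \mathbf b(x)=(1,\psi(x)/\Lambda),\qquad \mathbf c=(1,\mathbf e-\mathbf q).$$
This gives (4). The ranges follow because $Q(T_\sigma x)$ is an integer in $[0,\Lambda^{|\sigma|+1}]$. The last claims hold because $T\mapsto C$ respects the composition of rational affine maps. ∎

*Proof of Theorem 3(a).* We adapt the two-tape construction of [21]. Let $\mathsf T$ and $\mathsf B$ be disjoint alphabets of sizes $7$ and $2$, and let $g,h:\mathsf T^*\to\mathsf B^*$ be morphisms. A *solution* is a pair $(u,v)$ with $u$ nonempty and $v=g(u)=h(u)$. The existence of a solution is undecidable [22].

(i) Each word over $\mathsf T\cup\mathsf B$ has two projections $(u,v)$, one on each alphabet. Let $\mathsf R_g$ be the regular language of words formed by any number of pieces $i\,g(i)$, with $i\in\mathsf T$, followed by one of these endings:

- a nonempty word over $\mathsf B$;
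- a letter $i\in\mathsf T$, a proper prefix of $g(i)$, and any word over $\mathsf T$;
- a letter $i\in\mathsf T$, a word over $\mathsf B$ of length at most $|g(i)|$ that is not a prefix of $g(i)$, and any word over $\mathsf T\cup\mathsf B$.

Every such word has $v\ne g(u)$. Every pair with $v\ne g(u)$ arises in this way: take the longest prefix $u'$ of $u$ such that $g(u')$ is a prefix of $v$, and examine the remainders. Hence the projections of $\mathsf R=\mathsf R_g\cup\mathsf R_h\cup\{\text{empty word}\}$ are exactly the pairs that are not solutions.

Take a deterministic automaton for $\mathsf R$ and delete the states that lie on no accepting path. Add an edge with a new label $\#$ from each accepting state to the initial state. This gives a strongly connected graph $\mathcal G$, whose size $V$ is computable from $(g,h)$.

Some solvable instance has a shortest solution $(u_0,v_0)$ with $|u_0|+|v_0|>F(V)$, since otherwise exhaustive search would decide solvability. Fix such an instance.

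(ii) On $\mathbb Z^2$, let the $i$th letter of $\mathsf T$ act by $(x_1,x_2)\mapsto(8x_1+i,x_2)$, and the $j$th letter of $\mathsf B$ by $(x_1,x_2)\mapsto(x_1,3x_2+j)$. The two families commute, and the image of $0$ determines $(u,v)$. Let $Q$ be the squared distance to the point encoding $(u_0,v_0)$. Apply Lemma 5 with $\mathcal X=\{0\}$, and put $A_\#=\mathbf b(0)\mathbf c^T$. This gives ten modes in dimension seven.

Along a path of $\mathcal G$, each word between consecutive letters $\#$ belongs to $\mathsf R$, so its gain is at most $1$. All admissible products therefore have norm at most $\max(1,\|\mathbf b(0)\|\|\mathbf c\|)$, and $\rho(\mathcal G,\mathcal A)\le1$. Under arbitrary switching, the product for $u_0v_0\#$ has an eigenvalue greater than $1$.

By Proposition 1, the strict inequality between the two CJSRs survives when we add a small rational multiple of $I$ to $A_\#$ to make it invertible. We then divide all modes by a rational number strictly between the two CJSRs.

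(iii) Take any word of length at most $F(V)$ and split it at the letters $\#$. No piece projects to a solution. By commuting letters of $\mathsf T$ with letters of $\mathsf B$, we can turn each piece into a word of $\mathsf R$. The resulting word is admissible for $\mathcal G$ and has the same length and product. Thus the lifted sets agree. ∎

*Proof of Theorem 3(b).* We use deterministic two-counter machines started with zero counters, whose halting problem is undecidable [23]. The control graph of such a machine has edges labeled by the six operations $\mathrm{inc}_i,\mathrm{dec}_i,\mathrm{zero}_i$, with $i=1,2$. A test has two outgoing edges, $\mathrm{dec}_i$ and $\mathrm{zero}_i$. We detect incorrect runs with a polynomial that vanishes at every wrong counter value, an idea used for register automata in [24].

Let $V$ be twice the number of locations. By undecidability, some machine halts after $k_0>F(V)$ steps. Fix it, and delete the locations that lie on no control path from start to halt.

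(i) We use seven integer registers $c_1,c_2,E,t,a,z,r$. The operations $\mathrm{inc}_i$ and $\mathrm{dec}_i$ add $1$ and $-1$ to $c_i$. The operation $\mathrm{zero}_i$ adds $c_i$ to $E$ and then sets $c_i=0$. Number the operations from $1$ to $6$. For an operation $o$ and bits $b,b'$, the affine map $T_{o,b,b'}$ performs $o$ together with
$$t\leftarrow t+1,\qquad a\leftarrow a+b,\qquad z\leftarrow z+b(t+1)+b'\gamma,\qquad r\leftarrow7r+o.$$
The right sides use the old values, with $\gamma=c_i$ if $o=\mathrm{dec}_i$ and $\gamma=1$ otherwise.

For a bit $b_0$, let $x_{b_0}$ have $z=b_0$ and all other registers zero. Let $r_0$ encode the operations of the true halting run. Apply Lemma 5 with $\mathcal X=\{x_0,x_1\}$ and
$$Q=(z-aE)^2+(r-r_0)^2.$$
This gives $24$ modes in dimension $1+\binom{11}4=331$. Add four *return modes* $\lambda\,\mathbf b(x_{b_0})\mathbf c^T$, with $\lambda\in\{1/2,1\}$.

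(ii) For $\varepsilon\in\{0,1\}$, define $\mathcal G^\varepsilon$ as follows. Its nodes are pairs $(j,\pi)$ of a location and a parity. A control edge $j\to j'$ with operation $o$ gives the edges
$$(j,\pi)\to(j',\ \pi+b+b'\bmod2),$$
labeled $(o,b,b')$. From $(\mathrm{halt},\pi)$ there is an edge to $(\mathrm{start},b_0)$ for each $b_0$. It carries the return mode for $b_0$, with $\lambda=1$ if $\pi=\varepsilon$ and $\lambda=1/2$ otherwise. Both graphs are strongly connected. Choose the initial node and each outgoing edge uniformly.

A *block* is the part of a path between two consecutive returns, together with the bit $b_0$ of the first return. At the end of a block of $k$ operations,
$$Z:=z-aE=b_0+\sum_{t=1}^kb_t(t-E)+\sum_{t=1}^kb_t'\gamma_t.$$
The final value $E$ and the numbers $\gamma_t$ depend only on the operations. Summing over all bits, we obtain the Laurent polynomial
$$\sum(-1)^{\pi}X^{Z}=(1-X)\prod_{t=1}^k(1-X^{t-E})(1-X^{\gamma_t}), \tag{5}$$
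where $\pi$ is the final parity.

This polynomial vanishes unless the operations form the true run. Indeed, a decrement at zero gives $\gamma_t=0$. If there is no such decrement, the counters stay nonnegative, and an incorrect run must perform $\mathrm{zero}_i$ at a positive counter. Since $c_1+c_2+E$ grows by at most $1$ per step, we then have $1\le E\le k$, and the factor with $t=E$ vanishes. Consequently, for an incorrect run with independent uniform bits, the final parity is uniform and independent of $Z$.

(iii) Let $l\le k_0$, and condition on the control path, whose law does not depend on $\varepsilon$. The initial parity and all bits are then independent and uniform. If no return occurs, the product does not involve $\varepsilon$. Otherwise it has the form
$$\big(A_{\rm last}\mathbf b(x_{b_0})\big)\ \prod_i(\lambda_ig_i)\ \big(\lambda_0\mathbf c^TA_{\rm first}\big).$$
Here $A_{\rm first}$ and $A_{\rm last}$ are the products before the first return and after the last one, $g_i$ is the gain of the $i$th block, and $\lambda_i$ comes from the return that ends it.

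The displayed factors depend on disjoint sets of bits, so they are independent. Because the initial parity is uniform, $\lambda_0$ is uniform and independent of $A_{\rm first}$. Each block is too short to be the true run, and its gain is a function of $Z$. By (ii), $\lambda_i$ is uniform and independent of $g_i$. Thus $\mu_l$ does not depend on $\varepsilon$.

(iv) A block with $Q=0$ has $r=r_0$, so it follows the true run. Then $E=0$ and all $\gamma_t\ge1$, so $Z=0$ forces all bits to vanish. In $\mathcal G^0$, this block can be repeated with $\lambda=1$ and gain greater than $1$, so the CJSR exceeds $1$. In $\mathcal G^1$, it has $\lambda=1/2$. Every block of $\mathcal G^1$ therefore satisfies $0<\lambda g\le1$, and the CJSR is at most $1$. Dividing the modes by a rational number strictly between the two CJSRs completes the proof. ∎

## 6 Application to Networked Control Systems

Consider a plant $\dot x=Fx+Gu$ with sampling period $\tau$. The input $Kx$ is held over the period if a packet arrives, and the input is zero otherwise. The two modes are
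$$A_1(\tau)=e^{\tau F}+\int_0^\tau e^{sF}\,ds\;GK,\qquad A_2(\tau)=e^{\tau F}.$$
They are analytic and equal to $I$ at $\tau=0$. Suppose that losses follow a hidden Markov chain with at most $V$ nodes. By Theorem 1, for all $\tau$ outside a closed discrete set, and in particular for all small $\tau>0$, the laws $\mu_1,\dots,\mu_{2V-1}$ determine the CJSR. No genericity assumption on $F,G,K$ is needed.

The same horizon holds for the numerical example of [1]. Its modes are $A_1=-0.03\,B_1$ and $A_2=0.09\,B_2$, with
$$B_1=\begin{pmatrix}-15&-36\\2&9\end{pmatrix},\qquad B_2=\begin{pmatrix}5&12\\4&1\end{pmatrix}.$$
In each pair, the two determinants are nonzero and have different absolute values. A coincidence for either pair thus involves words with the same letter counts, so the two pairs have the same coincidences.

Both $B_1$ and $B_2$ belong to the group
$$\Gamma=\left\{g\in GL_2(\mathbb Z_2):\ g\equiv I\ \text{ or }\ g\equiv\begin{pmatrix}1&0\\2&1\end{pmatrix}\bmod4\right\}.$$
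The matrices congruent to $I$ modulo $4$ form a torsion-free subgroup of index two. Hence a torsion element of $\Gamma$ satisfies $g^2=I$. Its determinant is $1$ modulo $4$, so $g=\pm I$, and $-I\notin\Gamma$. Thus $\Gamma$ is torsion-free, and Proposition 2 lets us use Lemma 2 with $q=1$.

By Lemma 1, the horizon $2V-1$ holds for $(A_1,A_2)$. The graph in [1] has three nodes. Under Markov switching, its noisy snapshot laws at lengths $1,\dots,5$ therefore determine its CJSR exactly among all Markov CSLS with at most three nodes.

## 7 Conclusions

Given bounds on the numbers of nodes and modes, finitely many lifted sets determine the CJSR. For invertible modes and Markov switching, the frequencies of the products give a horizon that is polynomial in the number of nodes, for fixed dimension and number of modes. If either assumption is dropped, there is in general no computable bound.

Three questions remain open. The first is the optimal degree of the polynomial in Theorem 1. The second is whether a single sufficiently large length can replace the lengths $1,\dots,H$. The third is whether the bound of Theorem 2 has a tractable version with an explicit exponent.

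## Appendix A. Proof of Proposition 3

We compare congruence subgroups at many primes, as Minkowski and Schur did to bound finite matrix groups (see [13]). Let $a\in\overline{\mathbb Q}\Gamma$ be nonzero.

(i) Call an odd prime $p$ *good* if some embedding $K\to\mathbb Q_p$ maps $\Gamma$ into $GL_n(\mathbb Z_p)$. An unramified prime ideal of degree one above $p$ gives an embedding into $\mathbb Q_p$. The entries of the generators of $\Gamma$ and of their inverses are integral at all but finitely many prime ideals. Hence all but finitely many prime ideals of degree one lie above good primes.

For a good prime, the kernel of reduction modulo $p$ has index in $\Gamma$ dividing $|GL_n(\mathbb F_p)|$. By (R3), (R4) and Proposition 2,
$$p^{n(n-1)/2}\prod_{i=1}^n(p^i-1)\ \cdot\ \operatorname{rk}a\in\mathbb Z. \tag{6}$$
Together with (R2), this shows that $\operatorname{rk}a$ is a positive rational number. Let $q$ be its denominator in lowest terms. It suffices to prove $q\le c_nD^{2n}$.

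(ii) Let $U\le(\mathbb Z/q\mathbb Z)^\times$ be the image of the Galois group of $K(e^{2\pi\mathrm i/q})$ over $K$. Its index is at most $D$. By Chebotarev's theorem, each element of this Galois group is the Frobenius element of a set of prime ideals of positive density. Prime ideals of degree greater than one have density zero. The Frobenius element of a prime ideal of degree one above $p\nmid q$ corresponds to the residue $p\bmod q$. Thus every $t\in U$ is the residue of a good prime, and (6) gives
$$q\ \Big|\ \prod_{i=1}^n(t^i-1)\qquad(t\in U). \tag{7}$$

(iii) Write the prime factorization $q=\prod_\ell\ell^{e_\ell}$. Put $k_\ell=\ell^{\lceil e_\ell/n\rceil}$ and $q'=\prod_\ell k_\ell$, so that $q'\mid q$ and $q\le(q')^n$. By (7), for each $\ell$, every $t\in U$ satisfies $t^i\equiv1\bmod k_\ell$ for some $i\le n$.

The unit group modulo a prime power is cyclic, or is the product of a cyclic group and a group of order two. Hence at most $\sum_{i\le n}2i=n(n+1)$ residues modulo $k_\ell$ have this property. The image of $U$ modulo $q'$ still has index at most $D$. With $\varphi$ denoting Euler's function, we obtain
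$$\prod_\ell\frac{k_\ell}2\le\varphi(q')\le D\prod_\ell n(n+1),\qquad\text{so that}\qquad\prod_\ell\frac{k_\ell}{\kappa}\le D.$$
If $k_\ell\ge\kappa^2$, then $k_\ell/\kappa\ge\sqrt{k_\ell}$. There are at most $\kappa^2$ other factors, and each satisfies $k_\ell/\kappa\ge\sqrt{k_\ell}/\kappa$. Therefore $\sqrt{q'}\le\kappa^{\kappa^2}D$, and $q\le(q')^n\le c_nD^{2n}$. ∎
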